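\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\maj}{\operatorname{maj}}
\title{Exact Classification of the Shape Priors That Can Be\\ Enforced Without Labels and Without Dice Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the reference mask is arbitrary, every change to a segmentation can lower Dice. Anatomical knowledge restricts the reference, and post-processing routinely forces predictions to agree with that knowledge. We determine exactly when this can be done at no risk. Call a family of masks \emph{enforceable} if every baseline can be replaced by a member whose Dice is at least as high against every reference in the family. On a finite pixel set, the enforceable families are those defined by a support, acyclic implications between pixels, and requirements that a given set of one or two pixels contain foreground. The only further case is a foreground-presence bit. Three elementary edits perform every repair. The classification has a resolution-free form: a compact family of measurable shapes is enforceable if and only if it is connected and closed under union and majority vote. For shapes of bounded perimeter and non-negligible volume, a family on a fine grid can be enforced at a small Dice budget exactly when it is close to such a family. Star shape about a given point is therefore free, while convexity has the largest price of any prior, $2/3$. Some knowledge of position is indispensable: a translation-invariant prior of price zero is vacuous. For order priors we describe all safe updates, select among them optimally, and bound the harm when the prior is wrong. The results are deterministic and hold per case; no experiments are reported.
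\end{abstract}

\section{Introduction}
A segmentation model applied to a shifted input often returns a mask that cannot be anatomically right. A lesion has a gap, or a fragment floats outside the organ. Pipelines respond by filling holes, discarding components or projecting onto a family of valid shapes \cite{nnunet,painchaud}. No annotation is available when this happens, so each correction is a label-free update that may damage the case it was meant to fix.

Verma \cite{verma} computes the largest Dice loss that a mask replacement can cause over all references. That envelope vanishes only when the mask is unchanged. At a one-point budget, rollback based on it kept less than $1\%$ of the available gain in each of three cohorts. The same paper suggests that assumptions on reference size or shape might relax this limit, and leaves the matter open. We ask which assumptions remove it altogether: \emph{for which families of plausible references can every baseline be made plausible, with no Dice loss whichever plausible reference is the true one?}

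A correct prior does not make the usual corrections safe. Take a row of 200 pixels, unsmoothed Dice, and the knowledge that the reference is an initial segment. Let the baseline occupy pixels 1--40, 61--100 and 121--140. Deleting the last fragment lowers Dice from $0.83$ to $0.73$ if the reference is 1--140. Filling the gaps lowers it from $0.57$ to $0.44$ if the reference is 1--40. Moving the last fragment into the first gap, however, harms no initial segment, and raises Dice from $0.80$ to $1$ for the reference 1--100. The unrestricted envelope of this move is $1/3$.

We give a complete answer. Apart from deleting impossible pixels, only two kinds of edit are needed. One moves foreground from a pixel to another pixel that it implies. The other adds a set of at most two pixels known to contain foreground. Except for a presence bit, every enforceable prior is enforceable by these edits. The obstruction for other priors is more than a one-pixel effect: we classify the priors whose worst loss tends to zero as the grid is refined.

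The contributions are (i) an exact classification of enforceable priors on any finite pixel set; (ii) a resolution-free classification, with a stability statement for small positive budgets; (iii) impossibility theorems for priors that carry no positional information; and (iv) a description of all safe updates under an order prior, with their gains and their sensitivity to a wrong prior. That rearrangement improves estimates of a monotone target is classical. The main claim here is the converse, which determines how far that principle extends for Dice.

\section{Related work}
\paragraph{Shape priors and post-processing.} Star shape \cite{veksler}, geodesic star shape \cite{gulshan} and slope-bounded surfaces \cite{li} are imposed through pairwise implications in graph-cut segmentation. Recent methods build convexity \cite{dconvex} or topology and width \cite{topo} into the model. Painchaud et al.\ \cite{painchaud} guarantee anatomically valid cardiac masks and measure the effect on Dice empirically. nnU-Net uses labeled cross-validation to decide whether to suppress components \cite{nnunet}. To our knowledge, none of this work determines when validity is compatible with a per-case overlap guarantee.

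\paragraph{Label-free certificates.} The closest result is the envelope of \cite{verma}, together with its zero-budget limit and its analysis of a presence bit. We adopt its smoothing convention and its use of the Jaccard metric \cite{kosub}. The presence bit reappears below as the single exceptional case.

\paragraph{Rearrangement and median structure.} Chernozhukov, Fern\'andez-Val and Galichon \cite{cfg} show that rearranging an estimate never increases its $L^p$ distance to a monotone target. Our shift is the binary version of their two-point rearrangement. Moving a point closer to all members of a set at once is studied in Banach spaces by Beauzamy and Maurey \cite{bm}. For Hamming distance, Bandelt \cite{bandelt} identifies the retracts of hypercubes with the median graphs, which is the nearest analogue of Theorem~\ref{thm:pixel}. Dice gives a different class, since it forces closure under union. We also borrow the idea that closure under majority reduces constraints to pairs \cite{bp}, and a Fourier argument familiar from the Pompeiu problem \cite{zalcman}. Both are proved where used.

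\section{Exact classification on pixels}
Let $\Omega$ be a set of $N$ pixels. For masks $P,Y\subseteq\Omega$ and $\eps>0$, put
\begin{equation}
D(P,Y)=\frac{2|P\cap Y|+\eps}{|P|+|Y|+\eps}=1-\frac{|P\sd Y|}{|P|+|Y|+\eps}.
\label{eq:dice}
\end{equation}
A \emph{prior} is a nonempty family $\Y$ of masks. Its envelope and its \emph{price} are
\begin{equation}
C_\Y(A,B)=\max\Big\{0,\sup_{Y\in\Y}[D(A,Y)-D(B,Y)]\Big\},\qquad
\varphi(\Y)=\sup_A\inf_{B\in\Y}C_\Y(A,B).
\end{equation}
The mask $B$ is \emph{safe} for $A$ if $C_\Y(A,B)=0$. A safe $B$ that belongs to $\Y$ is a \emph{repair} of $A$. The prior is \emph{enforceable} if every mask has a repair. No restriction is placed on how a repair is found, so the negative results also cover rules that consult the image or other models.

Write $J(P,Y)=(|P\cap Y|+\eps/2)/(|P\cup Y|+\eps/2)$. Then $D=g(J)$ for the increasing function $g(x)=2x/(1+x)$. Safety for Dice is thus the same as safety for this smoothed IoU.

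\subsection{Edit identity and three safe moves}
Throughout, $a=|A|$, $b=|B|$ and $t=|Y|$. The removed and added regions are $R=A\setminus B$ and $Q=B\setminus A$, with sizes $r$ and $q$. Substituting $b=a+q-r$ in Eq.~\eqref{eq:dice} gives
\begin{equation}
(b+t+\eps)\,[D(B,Y)-D(A,Y)]=2|Q\cap Y|-2|R\cap Y|-D(A,Y)(q-r).
\label{eq:edit}
\end{equation}
Since $0\le D\le1$, the following edits are safe, as is any sequence of them.
\begin{itemize}
\item \emph{Deletion:} $q=0$, and $R$ misses every member of $\Y$.
\item \emph{Shift:} $q=r$, and $|Q\cap Y|\ge|R\cap Y|$ for every member $Y$.
\item \emph{Addition:} $r=0$, and every member contains at least half of $Q$.
\end{itemize}

Given a partial order $\preceq$ on $S\subseteq\Omega$, a \emph{down-set} is a set $Y\subseteq S$ such that $x\in Y$ and $y\preceq x$ imply $y\in Y$. Let $E$ be a possibly empty family of subsets of $S$, each with one or two elements. The down-sets meeting every $e\in E$ form an \emph{order--pair prior}. We write $Y+x$ for $Y\cup\{x\}$.

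\begin{theorem}[Enforceable pixel priors]
A prior is enforceable if and only if it is
\begin{enumerate}
\item[(a)] an order--pair prior, or
\item[(b)] the family of all nonempty down-sets of a partial order on some $S\subseteq\Omega$ with $k$ minimal elements, where $3\le k\le 2+2/\eps$.
\end{enumerate}
In both cases a repair is reached in $O(N^2)$ elementary edits.
\label{thm:pixel}
\end{theorem}

\paragraph{Proof.} \emph{Sufficiency.} In case (a), first delete all pixels outside $S$. Then repeat two edits while either applies. If the current mask contains $x$ and omits some $y\prec x$, shift $x$ to $y$. If it misses some $e\in E$, add $e$. These edits are safe. There are at most $N$ additions, and each unit of foreground moves down the order fewer than $N$ times. The final mask is a down-set meeting every $e\in E$.

In case (b), the deletion and shifts suffice unless the deletion leaves the empty mask. In that event return the set $M$ of minimal elements. Every member meets $M$, and $\eps k\le2(t+\eps)$ for $t\ge1$. Hence
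\[
D(M,Y)\ge\frac{2+\eps}{k+t+\eps}\ge\frac{\eps}{t+\eps}=D(\varnothing,Y).
\]

\emph{Necessity.} Let $\Y$ be enforceable, with union $S$ and intersection $K$. For $x,y\in S\setminus K$, write $y\preceq x$ if every member containing $x$ contains $y$. This relation is reflexive and transitive.

\emph{Step 1: if $Y\in\Y$ and $x\in S\setminus Y$, then $Y+z\in\Y$ for some $z\notin Y$ with $z\preceq x$.} Let $B$ be a repair of $A=Y+x$, and put $m=|B\sd Y|$. We have $b\le t+m$, strictly if $Y\not\subseteq B$. Safety against $Y$ gives
\begin{equation}
\frac{m}{2t+m+\eps}\le\frac{m}{b+t+\eps}\le\frac1{2t+1+\eps}.
\label{eq:one}
\end{equation}
The left side increases strictly with $m$, so $m\le1$. If $Y\not\subseteq B$, then $m=1$ and the first inequality is strict, which is impossible. Thus $B=Y$, or $B=Y+z$ with $z\notin Y$.

Now use any member $Y'\ni x$ as the reference; at least one exists. The right side of Eq.~\eqref{eq:edit} is $-2+D(A,Y')<0$ if $B=Y$. It is $-2$ if $B=Y+z$ with $z\notin Y'$. Hence $B=Y+z$, and $z$ lies in every such $Y'$.

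\emph{Step 2: $\preceq$ is a partial order.} Suppose that $x\preceq x'\preceq x$ with $x\ne x'$. Take an inclusion-maximal member $Y$ omitting $x$. It also omits $x'$. Step~1 gives a larger member $Y+z$, and maximality forces $z=x$. This member contains $x$ without $x'$, a contradiction.

\emph{Step 3: upward closure.} Let $\mathcal L$ consist of the unions of $K$ with a down-set of $S\setminus K$, so that $\Y\subseteq\mathcal L$. Suppose that $Y\in\Y$ and $Y\subsetneq Z\in\mathcal L$. Step~1 with $x\in Z\setminus Y$ enlarges $Y$ inside $Z$. Repeating shows that $Z\in\Y$. In particular $S\in\Y$.

For each inclusion-maximal $Z\in\mathcal L\setminus\Y$, let $e_Z$ be the nonempty set of minimal elements of $S\setminus Z$. A set in $\mathcal L$ is contained in $Z$ exactly when it misses $e_Z$. By upward closure, $\Y$ consists of the sets in $\mathcal L$ that meet every $e_Z$.

\emph{Step 4: the size of $e_Z$.} Fix such a $Z$ and put $k=|e_Z|$. For $x\in e_Z$, the set $Z+x$ lies in $\mathcal L$, and so in $\Y$ by maximality. Let $B$ be a repair of $A=Z$. It meets $e_Z$, so $q\ge1$. With the reference $Z+x$, Eq.~\eqref{eq:edit} gives
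\begin{equation}
2\cdot\mathbf 1[x\in B]\ge(2-\rho)r+\rho q,\qquad
\rho=D(Z,Z+x)=\frac{2|Z|+\eps}{2|Z|+1+\eps}.
\label{eq:clause}
\end{equation}
The right side is positive. Therefore $e_Z\subseteq B$, so $q\ge k$ and $k\rho\le2$.

If $Z\ne\varnothing$, then $\rho>2/3$ and $k\le2$. If $Z=\varnothing$ and $k\ge3$, then $K=\varnothing$, every nonempty down-set is a member, and $k\le2+2/\eps$. This is case (b). Otherwise every $e_Z$ has at most two elements. Extend $\preceq$ to $S$ by leaving each pixel of $K$ incomparable with all others. Taking $E$ to be the sets $e_Z$ and the singletons of $K$ gives case (a). $\square$

\subsection{Familiar priors and recall-weighted scores}
Let $\maj(Y_1,Y_2,Y_3)$ be the set of points lying in at least two of the three masks. Theorem~\ref{thm:pixel} gives a quick test. In an enforceable prior, the union of two members is a member, and the majority of three is a member or is empty. Table~\ref{tab:priors} lists examples.

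Pair constraints have geometric content. Consider two opposite rays from the center of a star-shaped object, each at least $w$ pixels long. Their foreground lengths sum to at least $w$ exactly when, for each $1\le j\le w$, pixel $j$ of the first ray or pixel $w+1-j$ of the second is foreground.

\begin{table}[t]
\centering\small
\caption{Consequences of Theorem~\ref{thm:pixel}. Discrete star shape is defined by a tree of pixel paths rooted at the center. The last two rows refer to a sufficiently large planar grid.}
\label{tab:priors}
\begin{tabular}{lll}
\toprule Prior & Enforceable & Reason\\\midrule
Clicks, scribbles, an enclosing box & Yes & Support and singletons\\
Star shape about a given center & Yes & Tree order\\
Region under a surface of slope at most one & Yes & Cone order\\
Star shape with minimum chords through the center & Yes & Order and pairs\\
Foreground is present, $N\le2+2/\eps$ & Yes & Case (b) when $N\ge3$\\
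Area at most $s$, $1\le s<N$ & No & Union fails\\
Area at least $s$, $2\le s\le N-2$ & No & Majority fails\\
Convex, with or without a click & No & Union fails\\
Connected and containing a click & No & Majority of three paths fails\\
\bottomrule
\end{tabular}
\end{table}

The number two comes from the weight that Dice gives to a true positive. For $\beta\ge1$, put $\lambda=1+\beta^2$ and
\[
F_\beta(P,Y)=\frac{\lambda|P\cap Y|+\eps}{|P|+(\lambda-1)|Y|+\eps}.
\]

\begin{corollary}[A hierarchy for $F_\beta$]
Let $\ell=\lfloor\lambda\rfloor+1$, and suppose that every member of $\Y$ has at least $\ell/(\ell-\lambda)$ pixels. Then $\Y$ is enforceable for $F_\beta$ if and only if it has the form (a) with the sets $e\in E$ allowed up to $\lfloor1+\beta^2\rfloor$ elements.
\end{corollary}
\paragraph{Proof.} Equation~\eqref{eq:edit} holds for $F_\beta$ with $\lambda$ in place of $2$ and with the factor $b+(\lambda-1)t+\eps$. Adding a required set of at most $\lambda$ pixels is therefore safe, which gives sufficiency. For necessity, Eq.~\eqref{eq:one} holds with $m=|B\setminus Y|+(\lambda-1)|Y\setminus B|$, with $\lambda t$ for $2t$, and with $b+(\lambda-1)t$ for $b+t$. Steps~1--3 follow as before. Step~4 gives $k\rho\le\lambda$, where $\rho=F_\beta(Z,Z+x)>1-1/(|Z|+1)\ge\lambda/\ell$. Hence $k<\ell$. $\square$

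\section{Resolution-free classification}
The losses used to prove Theorem~\ref{thm:pixel} can be as small as the effect of one pixel. A prior that fails there might still have a negligible price on a fine grid. We now determine when this happens.

Let $\Omega\subseteq\mathbb R^n$ be measurable, and let $|\cdot|$ denote Lebesgue measure. Masks are subsets of finite measure, identified up to null sets. Closedness, compactness and connectedness of a \emph{family} refer to the complete metric $|A\sd B|$. A connected family may well have disconnected members. In this section $\eps=0$ is allowed, provided that
\begin{equation}
\eps+v>0,\qquad v=\inf_{Y\in\Y}|Y|.
\label{eq:standing}
\end{equation}
The definitions, Eq.~\eqref{eq:edit} and the three safe moves carry over unchanged.

\subsection{Union, majority and connectedness}
\begin{theorem}[Enforceable shape families]
Under Eq.~\eqref{eq:standing}, the following are equivalent for a compact prior $\Y$:
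\begin{enumerate}
\item[(i)] $\Y$ is enforceable;
\item[(ii)] $\varphi(\Y)=0$;
\item[(iii)] $\Y$ is connected and closed under union and majority.
\end{enumerate}
The implication from (ii) to (iii) holds for every closed prior.
\label{thm:cont}
\end{theorem}

\paragraph{Proof.} Clearly (i) implies (ii).

\emph{(ii) implies (iii).} Given $A$, take a sequence of members $B$ with $C_\Y(A,B)\to0$; we suppress the index. Each baseline used below has $D(A,Y)>0$ for some member $Y$. Since $D(B,Y)\le(2t+\eps)/(b+t+\eps)$, the sizes $b$ are bounded. Equation~\eqref{eq:edit} then gives, for each fixed member $Y$,
\begin{equation}
2|Q\cap Y|-2|R\cap Y|\ge D(A,Y)(q-r)-o(1).
\label{eq:limit}
\end{equation}
If $q,r\to0$, then $A\in\Y$ because $\Y$ is closed.

\emph{Unions.} Let $A=Y\cup Y'$ for members $Y,Y'$. We may assume $A\ne Y$, so that $\sigma=D(A,Y)+D(A,Y')$ lies in $(0,2)$. The two references miss $Q$ and together cover $R$. Adding their inequalities gives $(2-\sigma)r+\sigma q\le o(1)$. Hence $Y\cup Y'\in\Y$.

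\emph{Baselines between two members.} Let $Y\subseteq A\subseteq Y'$ with $Y,Y'\in\Y$. For these references, Eq.~\eqref{eq:limit} reads
\[
D(A,Y)(q-r)\le-2|Y\setminus B|+o(1),\qquad
(2-D(A,Y'))(q-r)\ge2|B\setminus Y'|-o(1).
\]
Both coefficients of $q-r$ are positive. Consequently
\begin{equation}
b\to a,\qquad|Y\setminus B|\to0,\qquad|B\setminus Y'|\to0.
\label{eq:sandwich}
\end{equation}
Suppose that members $X,X'$ both contain a member $Y$. Apply Eq.~\eqref{eq:sandwich} to $A=X\cap X'$, with $Y'=X$ and with $Y'=X'$. Then $|B\setminus A|\to0$ and $b\to a$, so $A\in\Y$. Thus the members containing a fixed member are closed under both union and intersection.

\emph{Connectedness.} Given members $Y\subsetneq Y'$, choose $A$ between them with $a=(|Y|+|Y'|)/2$. The masks $(B\cup Y)\cap Y'$ are members between $Y$ and $Y'$, and their sizes tend to $a$ by Eq.~\eqref{eq:sandwich}. One of them splits $Y'\setminus Y$ into two parts, each with at most two thirds of its measure. Repeating this gives nested members whose sizes are dense in $[|Y|,|Y'|]$. Their closure is a continuous increasing path in $\Y$ from $Y$ to $Y'$. Any two members are joined to their union by such paths.

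\emph{Majorities.} Let $M=\maj(Y_1,Y_2,Y_3)$ for three members. For $\{j,k,l\}=\{1,2,3\}$, the mask
\[
W_j=M\cup Y_j=(Y_j\cup Y_k)\cap(Y_j\cup Y_l)
\]
is a member, and the three sets $W_j\setminus M$ are disjoint. Put $\eta=(v+\eps)/4$. For each $j$, choose $k\ne j$ and a finite increasing chain of members from $W_k$ to $W_k\cup W_j$ with increments of measure at most $\eta$. Intersecting it with $W_j$ gives a chain
\[
M=Z_j^0\subseteq Z_j^1\subseteq\dots\subseteq Z_j^{m_j}=W_j .
\]
For integers $0\le w_j\le m_j$, let $Z(w)=Z_1^{w_1}\cup Z_2^{w_2}\cup Z_3^{w_3}$. We show that $Z(w)\in\Y$ by downward induction on $w_1+w_2+w_3$.

Suppose first that $w_j=m_j$ for some $j$, so that $Z(w)\supseteq W_j$. The set $Z(w)$ is an expression in members built from unions and intersections. By distributivity, replacing each member $X$ in that expression by $X\cup W_j$ leaves its value unchanged. All the new arguments contain $W_j$, so $Z(w)\in\Y$.

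Otherwise, put $A=Z(w)$. Raising one coordinate of $w$ gives, by induction, three members $A\cup T_j$. The sets $A,T_1,T_2,T_3$ are disjoint and $|T_j|\le\eta$. Hence $D(A,A\cup T_j)\ge1-\eta/(v+\eps)=3/4$, and the sum $\sigma$ of these three scores lies in $[9/4,3]$. Adding the three instances of Eq.~\eqref{eq:limit} gives $2q-6r\ge\sigma(q-r)-o(1)$, that is,
\[
(\sigma-2)q+(6-\sigma)r\le o(1).
\]
Thus $A\in\Y$. The induction ends at $Z(0,0,0)=M$.

\emph{(iii) implies (i).} For members $Y\subseteq Y'$, the map $X\mapsto\maj(Y,Y',X)=Y\cup(X\cap Y')$ is continuous and sends $\Y$ onto the members between $Y$ and $Y'$. By connectedness, those members take every size between $|Y|$ and $|Y'|$. Repeated bisection and closure again give a continuous increasing path from $Y$ to $Y'$.

Fix $A$. For each $Y\in\Y$, the set $\{B\in\Y:D(B,Y)\ge D(A,Y)\}$ is closed. By compactness, it suffices to find a member that is safe against a given finite nonempty $\F\subseteq\Y$. Enlarge $\F$ so that it is closed under union and majority; it remains finite. Let $S$ and $K$ be its union and intersection. The \emph{cells} are the regions of positive measure into which the members of $\F$ divide $S\setminus K$. Write $c'\preceq c$ if every member of $\F$ containing $c$ contains $c'$. This is a partial order, since distinct cells are separated by some member.

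\emph{Filling one cell.} Let $Y_c\in\F$ be the union of the members of $\F$ that omit $c$. It consists of $K$ and the cells $c'$ with $c\not\preceq c'$. Take a minimal $Y'\in\F$ strictly containing $Y_c$; it must contain $c$. If $Y'\setminus Y_c$ contained a second cell, a member $X\in\F$ separating the two would place $\maj(Y_c,Y',X)$ strictly between $Y_c$ and $Y'$. So $Y'=Y_c\cup c$. The path above supplies sets $c(s)\subseteq c$, for $0\le s\le|c|$, with $|c(s)|=s$ and $Y_c\cup c(s)\in\Y$.

\emph{Choosing the heights.} For $h\in\prod_c[0,|c|]$, put $B(h)=K\cup\bigcup_c c(h_c)$. The mask $(A\cap S)\cup K$ is safe against $\F$, and has the same scores on $\F$ as $B(h)$ with $h_c=|A\cap c|$. The vectors $h$ for which $B(h)$ is safe against $\F$ therefore form a nonempty compact set. Choose positive weights with $\omega_{c'}>\omega_c$ whenever $c'\prec c$, and maximize $\sum_c\omega_ch_c$ over this set. Call $c$ \emph{full} if $h_c=|c|$. The maximizer has two properties.
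\begin{enumerate}
\item[(1)] If $h_c>0$ and $c'\prec c$, then $c'$ is full. Otherwise a small shift from $c$ to $c'$ is safe and increases the objective.
\item[(2)] Any two distinct cells that are not full are both omitted by some member of $\F$. Otherwise adding equal small amounts to both is safe and increases the objective.
\end{enumerate}

\emph{Membership.} Let $I$ be the set of cells that are not full. If $I$ is empty, then $B(h)=S\in\Y$. Otherwise, checking each cell with (1) gives
\begin{equation}
B(h)=\bigcap_{c\in I}\big(Y_c\cup c(h_c)\big).
\label{eq:meet}
\end{equation}
Every nonempty $I'\subseteq I$ is omitted entirely by some member of $\F$. For one cell use $Y_c$, and for two use (2). For three or more, pick three cells of $I'$, take by induction three members omitting $I'$ with one of these cells left out in turn, and form their majority. So some $X\in\F$ omits all of $I$, and $X$ is contained in each factor of Eq.~\eqref{eq:meet}. For members $P,P'\supseteq X$ we have $P\cap P'=\maj(X,P,P')\in\Y$. Hence $B(h)\in\Y$. $\square$

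\subsection{Small positive budgets}
The function $d=1-J$ is a metric \cite{kosub,verma}, and $g$ is $2$-Lipschitz. Let $H$ be the Hausdorff distance between priors induced by $d$. Moving the reference by $\delta$ changes each of $D(A,Y)$ and $D(B,Y)$ by at most $2\delta$. Moving $B$ by $\delta$ costs at most another $2\delta$. Thus
\begin{equation}
|\varphi(\Y)-\varphi(\Y')|\le6H(\Y,\Y').
\label{eq:lip}
\end{equation}

Fix $n$ and positive constants $v_0,p,\eps$. Let $\mathcal K$ be the family of subsets of $[0,1]^n$ with volume at least $v_0$ and perimeter at most $p$. It is compact in $|A\sd B|$, by the compactness theorem for sets of finite perimeter \cite{afp}. Regard masks on a grid of $m^n$ pixels as subsets of the cube. Call a prior \emph{regular} if it is compact, connected, and closed under union and majority. In the next statement, $H$ uses the unsmoothed Jaccard distance, and prices are computed on the grid.

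\begin{corollary}[Stability across resolutions]
For every $\delta>0$ there is $\tau>0$ with the following property. If $m\ge1/\tau$ and a pixel prior $\Y\subseteq\mathcal K$ has price at most $\tau$, then $H(\Y,\mathcal Z)\le\delta$ for some regular $\mathcal Z\subseteq\mathcal K$. Conversely, $H(\Y,\mathcal Z)\le\delta$ for such a $\mathcal Z$ implies $\varphi(\Y)\le6\delta+\eps/(v_0m^n)$.
\label{cor:stable}
\end{corollary}
\paragraph{Proof.} In volume units the smoothing is $\eps/m^n$. It raises each score against a member of $\mathcal K$ by an amount between $0$ and $\eps/(v_0m^n)$. The converse follows from this, Theorem~\ref{thm:cont} for unsmoothed Dice, and Eq.~\eqref{eq:lip}.

If the first claim fails, there are priors $\Y_j$ with $m_j\to\infty$ and prices tending to zero, each farther than $\delta$ from every regular prior in $\mathcal K$. The nonempty closed subsets of a compact metric space form a compact space in Hausdorff distance. A subsequence therefore converges to a compact $\mathcal Z\subseteq\mathcal K$.

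Given a measurable $A\subseteq[0,1]^n$, choose pixel masks $A_j\to A$ and members $B_j\in\Y_j$ with $C_{\Y_j}(A_j,B_j)\to0$. Along a further subsequence, $B_j\to B\in\mathcal Z$. Every $Y\in\mathcal Z$ is a limit of members $Y_j\in\Y_j$, so $B$ is a repair of $A$ for unsmoothed Dice. Theorem~\ref{thm:cont} makes $\mathcal Z$ regular, a contradiction. $\square$

\section{What a landmark changes}
The geometric examples that are enforceable in Table~\ref{tab:priors} all refer to a location, such as a center or the base of a surface. This cannot be avoided. The zero-budget limit of \cite{verma} persists even when the shape, size and orientation of the object are known exactly.

\begin{theorem}[No safe update without position]
Let $\Omega$ be $\mathbb Z^n$ or $\mathbb R^n$, and let $\Y$ contain every translate of a bounded mask $Y$ of size $t>0$. Let $A$ be a bounded mask containing one of these translates, and put $G=\{u:|A\cap(Y+u)|>0\}$. If $0\le\eps|G|<2t^2$, the only mask that is safe for $A$ is $A$ itself.
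\label{thm:position}
\end{theorem}
The last hypothesis only prevents the smoothing from dominating. It always holds for unsmoothed Dice.

\paragraph{Proof.} Let $B$ be safe. The translate inside $A$ has score $(2t+\eps)/(a+t+\eps)$ against $A$, and at most $(2t+\eps)/(b+t+\eps)$ against $B$. So $b\le a$.

Write $i_A(u)=|A\cap(Y+u)|$, and define $i_B$ likewise. Their integrals over all $u$ (sums, on $\mathbb Z^n$) are $at$ and $bt$. Integrating the safety inequality over $G$ gives
\[
\frac{2bt+\eps|G|}{b+t+\eps}\ge\frac{2at+\eps|G|}{a+t+\eps}.
\]
The left side increases strictly with $b$, because $\eps|G|<2t(t+\eps)$. Hence $b=a$. Safety now says that $i_B\ge i_A$, and equal integrals force equality almost everywhere. Taking Fourier transforms,
\[
\big(\widehat{\mathbf 1_B}-\widehat{\mathbf 1_A}\big)\,\overline{\widehat{\mathbf 1_Y}}=0 .
\]
The last factor is real-analytic and equals $t$ at the origin, so it is nonzero almost everywhere. Therefore $B=A$. $\square$

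\medskip
Allowing an arbitrarily small positive budget does not make such priors enforceable, unless they exclude nothing that Dice can detect.

\begin{corollary}[Translation-invariant priors are vacuous or costly]
Let $\eps>0$, and let $\Y$ be a translation-invariant prior on $\mathbb R^n$ containing a bounded mask of positive measure. Then $\varphi(\Y)=0$ if and only if $\Y$ is dense among all masks.
\label{cor:invariant}
\end{corollary}
\paragraph{Proof.} By Eq.~\eqref{eq:lip}, taking the closure does not change the price. In particular a dense prior has price zero. Conversely, let $\Y$ be closed with price zero, and let $Y$ be the bounded member. By Theorem~\ref{thm:cont}, $\Y$ is closed under union and majority. It is also closed under intersection, since $\maj(X,X',Y+u)\to X\cap X'$ as $\|u\|\to\infty$.

Let $T$ be the compact support of Lebesgue measure restricted to $Y$, and let $\Delta$ be its diameter. For $x,x'\in T\cap(T+u)$, both $x-x'+u$ and $x-x'-u$ have norm at most $\Delta$. The parallelogram law gives $\|x-x'\|^2\le\Delta^2-\|u\|^2$. Small balls around two points of $T$ at distance $\Delta$ both meet $Y$ in positive measure. By Fubini's theorem, $|Y\cap(Y+u)|>0$ for some $u$ with $\|u\|$ arbitrarily close to $\Delta$. Thus $\Y$ has members of positive measure and arbitrarily small diameter.

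Let $O$ be a nonempty open set of finite measure. Since $\Y$ is closed and closed under union, there is a member $U\subseteq O$ of largest measure. If $|O\setminus U|>0$, choose a ball that meets $O\setminus U$ in positive measure and whose double lies in $O$. By Fubini's theorem, some translate of a sufficiently small member meets that part of the ball in positive measure. It lies in $O$ and enlarges $U$, a contradiction. Hence $O\in\Y$, and such sets are dense. $\square$

\medskip
For a dense prior, $C_\Y$ is the unrestricted envelope. Connectedness of the object in dimension at least two is an example, since components can be joined by thin filaments. Convexity falls on the other side of the alternative. Appendix~\ref{app:price} shows that its price in the plane is $2/3$, the largest possible, even when a point of the object is known.

\section{Certified gains under an order prior}
Return to a finite pixel set with $\eps>0$. Let $\Y$ be the family of all down-sets of a partial order on $\Omega$, as for star shape about a given center. Here the safe updates can be listed and optimized over exactly.

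\begin{theorem}[All safe updates]
Fix a baseline $A$.
\begin{enumerate}
\item[(i)] A mask $B$ is safe if and only if there is a bijection $f:A\to B$ with $f(x)\preceq x$ for all $x$.
\item[(ii)] Given candidate logits $z$, one can find in polynomial time a safe mask that maximizes Dice with $\{z>\theta\}$ among all safe masks, for every threshold $\theta$ at once.
\item[(iii)] Suppose that the order is a disjoint union of chains $\Gamma$. Let $A^*$ occupy the lowest $|A\cap\Gamma|$ pixels of each chain. For every $Y\in\Y$, the mask $A^*$ has the highest Dice among all safe masks, and
\begin{equation}
D(A^*,Y)-D(A,Y)=\frac{2\sum_\Gamma\min\{|\Gamma\cap(A\setminus Y)|,\ |\Gamma\cap(Y\setminus A)|\}}{a+t+\eps}.
\label{eq:gain}
\end{equation}
\item[(iv)] If $B$ is safe and $Y$ is any mask, whether or not it is in $\Y$, then
\begin{equation}
D(A,Y)-D(B,Y)\le\frac{2\nu(Y)}{a+t+\eps},\qquad\nu(Y)=\min_{Y'\in\Y}|Y\sd Y'|.
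\label{eq:wrong}
\end{equation}
\end{enumerate}
\label{thm:order}
\end{theorem}
\paragraph{Proof.} (i) The references $\varnothing$ and $\Omega$ force $b\le a$ and $b\ge a$. Safety then means that $|B\cap Y|\ge|A\cap Y|$ for every down-set. A bijection as stated gives these inequalities. Conversely, applying them to the down-set generated by $X\subseteq A$ shows that at least $|X|$ pixels of $B$ lie at or below some pixel of $X$. Hall's marriage theorem supplies $f$.

(ii) By (i), the safe masks are the transversals of the sets $\{y:y\preceq x\}$, $x\in A$. These are the bases of a transversal matroid, in which independence is tested by bipartite matching \cite{oxley}. Scan the pixels by decreasing $z$, keeping each one that preserves independence. The resulting basis meets every initial segment of the scan in a maximal, hence maximum, independent subset. All safe masks have size $a$, so maximum overlap means maximum Dice.

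(iii) By (i), a safe $B$ has the same count as $A$ on each chain. So $A^*$ is safe for $B$, which proves optimality. The overlap of $A^*$ with $Y$ on $\Gamma$ is $\min\{|A\cap\Gamma|,|Y\cap\Gamma|\}$. Subtracting $|A\cap Y\cap\Gamma|$ gives Eq.~\eqref{eq:gain}.

(iv) The quantity $|A\cap Y|-|B\cap Y|$ is nonpositive on $\Y$, and changes by at most one when a pixel of $Y$ is flipped. It is therefore at most $\nu(Y)$. Both scores have the denominator $a+t+\eps$. $\square$

\medskip
Equation~\eqref{eq:gain} says that false positives and false negatives on the same chain cancel, although neither is observed. An oracle that saw the reference could not choose a better safe mask. For star shape about the origin of $\mathbb R^n$, rearrange each ray with respect to the measure $s^{n-1}\,ds$. This preserves volume, and Eq.~\eqref{eq:gain} holds with an integral over directions. That prior is therefore enforceable as well.

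The bound in Eq.~\eqref{eq:wrong} is attained on two pixels $y\prec x$, with $A=Y=\{x\}$ and $B=\{y\}$. It is at most $2\nu(Y)/(t+\eps)$, which involves neither the model nor the image intensities. For an order fixed by geometry, this quantity is unchanged by brightness, noise or blur corruptions.

\section{Discussion and limitations}
The classification separates the information in a prior from the safety of imposing it. Convexity says more than star shape about a known point, yet only the weaker statement can be imposed for free. A user who believes that an object is convex can still make the star-shape repair without risk. The repair also differs from customary post-processing, because it relocates implausible foreground instead of discarding it.

A zero budget remains restrictive. Safe updates under a pure order prior preserve foreground area, so they cannot correct uniform over- or under-segmentation. The guarantee concerns binary overlap scores and says nothing about boundary distances. We have not measured the gain in Eq.~\eqref{eq:gain} or the defect $\nu(Y)$ on real data.

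Three mathematical questions remain. Corollary~\ref{cor:stable} uses compactness, gives no rate, and assumes a perimeter bound; we do not know whether it holds uniformly over all priors. Randomized rules that are safe only in expectation are not classified. Finally, Theorem~\ref{thm:position} and Corollary~\ref{cor:invariant} use an unbounded domain, whereas the border of a finite image supplies some positional information whose value we have not quantified.

\section{Conclusion}
Prior knowledge can remove the zero-budget limit on label-free segmentation updates, and the priors that can be fully imposed have a short description. On pixels they are partial orders with one- and two-pixel requirements, together with the presence bit. For compact families of shapes they are the connected families closed under union and majority. Outside these classes, every rule that always returns a plausible mask loses Dice on some baseline and some plausible reference.

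\paragraph{Reproducibility and assistance.} This paper was produced by an AI system. Its results rest on the written proofs and the cited standard theorems. No code was run, and the proofs have not been machine-checked.

\appendix
\section{The largest possible price}
\label{app:price}
Let $\eps>0$. Every prior satisfies $\varphi(\Y)\le2/3$. Given $A$ and $\eta>0$, choose $B\in\Y$ with $J(A,B)$ within $\eta$ of its supremum over $\Y$. If a member $Y$ has $J(A,Y)=x$, the triangle inequality gives $J(B,Y)\ge2x-1-\eta$. The Dice loss is then at most
\[
g(x)-g(\max\{2x-1,0\})+2\eta .
\]
This increases on $[0,1/2]$. On $[1/2,1]$ its derivative is $2/(1+x)^2-1/x^2<0$. Its maximum is $2/3+2\eta$.

The convex subsets of $\mathbb R^2$ attain this price, as do those containing the origin. Take $Y=[0,L]\times[0,1]$, $Y'=[0,1]\times[0,L]$ and $A=Y\cup Y'$. Both baseline scores tend to $2/3$ as $L\to\infty$. Fix $\kappa>0$, and suppose that a convex $B$ scores at least $\kappa$ against both references. Then $b\le(2L+\eps)/\kappa$, and for large $L$ both overlaps are at least $\kappa L/3$.

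So $B$ contains two points of $Y$ with horizontal separation at least $\kappa L/4$, and a point of $Y'$ at height at least $\kappa L/4$. Their triangle lies in $B$ and has area at least
\[
\frac12\left[\frac{\kappa L}{4}\left(\frac{\kappa L}{4}-1\right)-L\right].
\]
This exceeds the bound on $b$ for large $L$. The price is therefore at least $2/3-\kappa$ for every $\kappa>0$.

\section{Recommended use of the repair}
Express the available knowledge as a support, an order and required pairs. If the intended prior fails the union or majority test, impose an order--pair prior that contains it. Apply the edits on the grid used for scoring. For an order prior, report $2\nu(Y)/(|Y|+\eps)$ on annotated masks, with centers obtained as they would be in deployment. Any further change, such as an adapted candidate, can then be compared with the repaired mask using the envelope of \cite{verma}. When the prior holds, the repair uses none of that budget.

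\end{document}
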